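\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\bD}{\bar\Delta}
\newcommand{\tD}{\tilde\Delta}
\allowdisplaybreaks

\begin{document}

\title{The High-Privacy Limit of Hypothesis Testing over a Noisy Channel: General Hypotheses and Interactive Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter collects data under $\alpha$-local differential privacy and reports over a discrete memoryless channel of capacity $C$, using it $\tau$ times per sample. A detector with side information then tests between two i.i.d.\ laws on finite alphabets. We determine the leading term of the privacy-utility tradeoff as $\alpha\to0$, without restricting the problem to testing against independence.

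For any two hypotheses with equal marginals, the best type-II exponent over all fully interactive protocols is $(1+O(\alpha))\frac{\alpha^2}{2}\kappa_1\phi(\tau C)$. Here $\kappa_1$ is an explicit function of the hypotheses, $\phi$ is universal, and the implied constant is absolute. For general hypotheses whose side-information marginals have full support, we give the $\alpha^2$ term in single-letter form for sequentially interactive protocols and $\tau C>0$. Both results hold at every type-I level in $(0,1)$. When the side-information marginals agree, we also obtain, to leading order in the same settings, the tradeoff between the two error exponents and the Bayesian exponent. The main tool is an exact simulation that runs a private protocol on signed measures.

Mutual information privacy behaves differently. For testing a dependent pair against independence with a memoryless mechanism, when the leakage and $\tau C$ both equal $L\to0$, the exponent has order $L/\log(1/L)$. Earlier Euclidean approximations predicted order $L^2$.
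\end{abstract}

\begin{IEEEkeywords}
Distributed hypothesis testing, local differential privacy, noisy channel, interactive protocols, strong converse, Bayesian exponent
\end{IEEEkeywords}

\section{Introduction}

A detector that sees $k$ i.i.d.\ samples from one of two known laws faces a problem whose asymptotics are classical. Relative entropy gives the best type-II exponent at a fixed type-I level, and Chernoff information gives the best exponent of the average error~\cite{chernoff}. These answers hold for every pair of laws.

Much less is known when part of the data must first be communicated. Ahlswede and Csisz\'ar~\cite{ac} solved testing against independence over a rate-limited link, and Rahman and Wagner~\cite{rw} solved testing against conditional independence. For general hypotheses there are achievable exponents based on quantization~\cite{han} and on binning~\cite{sha}. Wu and Watanabe~\cite{ww} recently solved the case of a product null hypothesis and presented a general upper bound, but the general problem remains unsolved. Sreekumar and G\"und\"uz~\cite{sg} replaced the link with a noisy channel. They showed that only the capacity matters for testing against conditional independence, whereas for other hypotheses a joint source-channel scheme can beat their separation scheme. Inner bounds on the tradeoff between the two error exponents appear in~\cite{sg2}.

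Privacy adds a further constraint. Liao \emph{et al.}~\cite{liao} studied tests based on sanitized data, with leakage measured by mutual information, and Gilani \emph{et al.}~\cite{gilani} added a rate limit. Zhou and Cao~\cite{zc}, whose paper is our starting point, characterized the privacy-utility tradeoff (PUT) for testing against independence over a noisy channel with a memoryless mechanism. They singled out the high-privacy limit as the regime of interest and proposed Euclidean approximations for it. They also asked about differential privacy, about how different privacy measures compare, and about the Bayesian setting.

Under local differential privacy (LDP)~\cite{warner,djw} and without a communication constraint, Kairouz, Oh and Viswanath~\cite{kov} showed that staircase mechanisms are optimal, and that a one-bit mechanism is optimal for binary testing at high privacy. See~\cite{mary} for more than two hypotheses. Pensia \emph{et al.}~\cite{pensia} limited the number of bits in each report, without block coding or side information. Interaction with the respondents is useless when each holds a single bit~\cite{kov2}, but it can help considerably in other problems~\cite{jmnr}.

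Our main contribution is the leading term of the PUT under $\alpha$-LDP as $\alpha\to0$, for hypotheses whose non-private problem is unsolved. Alphabets are finite throughout, and the side information has full support under both hypotheses.
\begin{enumerate}
\item If the side information has the same law under both hypotheses, the problem depends on the hypotheses only through their difference, up to a relative change $O(\alpha)$ in $\alpha$ (Theorem~\ref{thm:sim}). This holds at every blocklength. In this sense, every test with equal marginals is a test against independence.
\item For hypotheses with equal marginals, the leading term of the exponent is a product of a privacy factor, a source factor and a channel factor. One-bit randomized response attains it, and no fully interactive protocol improves it (Theorem~\ref{thm:main}, part 1).
\item For general hypotheses and sequentially interactive protocols, the leading term has a single-letter formula. If the side-information marginals agree, the same formula governs both error exponents and the Bayesian exponent (Theorem~\ref{thm:main}, part 2).
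\item For the mutual information model of~\cite{zc} we find the high-privacy asymptotics uniformly in the channel (Theorem~\ref{thm:mi}). They show that the Euclidean approximation of~\cite{gilani,zc} for very weak links has the wrong order.
\end{enumerate}
One case of the LDP problem is not settled. For general hypotheses, fully interactive protocols and less than one bit of capacity per sample, we determine the leading coefficient only within a factor of two.

The closest general converse is~\cite[Theorem 5]{ww}, which its authors credit to concurrent independent work. It is the achievable exponent of~\cite{han} with the rate constraint conditioned on the side information. For a noiseless link, a fixed memoryless mechanism and vanishing type-I error, it already implies that quantization is optimal to leading order at high privacy. It concerns i.i.d.\ observations, so it does not cover interactive protocols, and it does not identify the best mechanism.

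Our reduction builds on two earlier ideas. Rahman and Wagner~\cite{rw} give the detector extra information that makes the alternative conditionally independent. Hadar \emph{et al.}~\cite{hadar} use common randomness to shift a correlation. The additional ingredient here is that a private protocol can be run on signed measures with negative mass of order $1/\alpha$. A fraction $O(\alpha)$ of dummy samples can then cancel any dependence in the alternative.

Section~\ref{sec:pf} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the reduction and the converse, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Problem Formulation}
\label{sec:pf}

\subsection*{Notation}
Logarithms are natural and $h_{\rm b}$ is the binary entropy function. For $\sigma,F\in\bbR^{\calU}$ and $S\subseteq\calU$, write $\sigma(F):=\sum_u\sigma(u)F(u)$ and $\sigma(S):=\sum_{u\in S}\sigma(u)$. For functions on $\calV$, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2(P_V)$. We often use the fact that every $F\in[0,1]^{\calU}$ is a convex combination of indicator vectors.

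\subsection{Problem Setting}
The pairs $(U_i,V_i)$, $i=1,\dots,k$, are i.i.d.\ on a finite set $\calU\times\calV$. Their law is $P=P_{UV}$ under $\rmH_1$ and $Q=Q_{UV}$ under $\rmH_2$. We assume that $P_V$ and $Q_V$ have full support. Respondent $i$ holds $U_i$ and the detector holds $V^k$.

\begin{definition}
A \emph{protocol} is a finite rooted tree in which each internal node is owned by the transmitter or by one respondent. Starting from the root, the owner of the current node selects a child at random. The law of this choice depends on the node and, if the owner is respondent $i$, on $U_i$. The leaf that is reached is the transcript $Z$. The protocol is \emph{$\alpha$-LDP} if
\begin{align}
P_{Z|U^k}(z|u^k)\le e^{\alpha}P_{Z|U^k}(z|\tilde u^k)\label{ldp}
\end{align}
for every $z$ and all $u^k,\tilde u^k$ that differ in one coordinate.
\end{definition}

A general protocol is called \emph{fully interactive}. A protocol is \emph{sequential} if no respondent owns more than one node of any root-to-leaf path; the order of the respondents may be adaptive. It is \emph{non-interactive} if, in addition, each respondent reports through a kernel that does not depend on earlier moves. The memoryless mechanisms of~\cite{zc} are non-interactive.

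\begin{definition}
A \emph{scheme} consists of a protocol, a stochastic encoder that maps $Z$ to the input $X^n$ of a discrete memoryless channel $P_{Y|X}$, and a randomized test based on $(Y^n,V^k)$. All three may depend on finite-valued public randomness that is independent of the data. The scheme is $\alpha$-LDP if \eqref{ldp} holds for every value of that randomness. We write $\beta_1$ and $\beta_2$ for its error probabilities under $\rmH_1$ and $\rmH_2$.
\end{definition}

Public randomness can be removed from our achievability bounds on exponents. By Markov's inequality, it has a value at which both error probabilities are at most three times their averages.

\subsection{Definition of the Privacy-Utility Tradeoff}
Let $C$ be the capacity of the channel, require $n\le\tau k$, and put
\begin{align}
R:=\tau C,\qquad a:=e^{\alpha}-1,\qquad D_V:=D(P_V\|Q_V).
\end{align}
For $\varepsilon\in(0,1)$, let $E^*(k,\tau,\alpha,\varepsilon)$ be the supremum of $-\frac1k\log\beta_2$ over $\alpha$-LDP schemes with $\beta_1\le\varepsilon$. Denote its lower and upper limits as $k\to\infty$ by $\underline E$ and $\overline E$.

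A pair $(E_1,E_2)$ is \emph{achievable} if some sequence of $\alpha$-LDP schemes satisfies $\liminf_k-\frac1k\log\beta_j\ge E_j$ for $j=1,2$. The \emph{Bayesian exponent} is the supremum of those $E$ for which $(E,E)$ is achievable. All protocols are allowed unless a smaller class is named. Limits in $\alpha$ are taken after the limit in $k$.

\section{Main Results}
\label{sec:main}

\subsection{Reduction to a Product Alternative}

\begin{theorem}
\label{thm:sim}
Let $P,Q,P',Q'$ be laws on $\calU\times\calV$ with a common $V$-marginal, and suppose that $P'-Q'=\gamma(P-Q)$ for some $\gamma>0$. Let $\alpha,\alpha'>0$ satisfy
\begin{align}
\frac{1}{e^{\alpha'}-1}=\frac{\gamma}{e^{\alpha}-1}-\gamma-2.\label{shift}
\end{align}
Every $\alpha$-LDP scheme for $(P,Q)$ can be converted into an $\alpha'$-LDP scheme for $(P',Q')$ with the same $k$, $n$, channel, $\beta_1$ and $\beta_2$. Sequential protocols remain sequential, and non-interactive protocols remain non-interactive.
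\end{theorem}

Given any pair with $P_V=Q_V$, take $\gamma=1/|\calU|$ and let $Q'$ be the product of the uniform law and $P_V$. Then $P':=Q'+\gamma(P-Q)$ is a probability law. If also $P_U=Q_U$, the pair $(P',Q')$ is a test against independence. For small $\alpha$ the theorem applies in both directions, and the round trip decreases $1/a$ by the constant $3+3|\calU|$.

\subsection{Achievability}
Define the following vectors in $\bbR^{\calU}$, each of which sums to zero:
\begin{align}
\Delta_v:=P_{U|V=v}-Q_{U|V=v},\qquad \bD:=\sum_vP_V(v)\Delta_v,\qquad \tD_v:=\Delta_v-\bD.
\end{align}
We write $\tD(S)$ for the function $v\mapsto\tD_v(S)$, and similarly $\tD(F)$. Let
\begin{align}
\kappa_0:=\max_{S\subseteq\calU}\bD(S)^2,\qquad
\kappa_1:=\max_{S\subseteq\calU}\|\tD(S)\|^2,\qquad
\kappa:=\max_{S\subseteq\calU}\big\{\bD(S)^2+\|\tD(S)\|^2\big\}.
\end{align}
Call $(P,Q)$ \emph{aligned} if a single set attains both $\kappa_0$ and $\kappa_1$. Every pair with $|\calU|=2$ is aligned. So is every pair with equal marginals, meaning $P_U=Q_U$ and $P_V=Q_V$, since then $\kappa_0=0$.

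The channel enters through the functions
\begin{align}
J(t):=\log2-h_{\rm b}\Big(\frac{1+t}{2}\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad
\phi(R):=\max\{t^2:\ t\in[0,1],\ J(t)\le R\}.
\end{align}
The series shows that $J$ is increasing and convex as a function of $t^2$. Hence $\phi$ is continuous and concave, $\phi(R)\sim2R$ as $R\to0$, and $\phi(R)=1$ for $R\ge\log2$.

Finally, define
\begin{align}
\Gamma(R):=\sup\Big\{\E\big[\bD(S)^2\big]+\E\big\|\E[\tD(S)\,|\,T,W]\big\|^2\Big\}.\label{gamma}
\end{align}
The supremum is over finite-valued $(T,S,W)$ such that $S$ is a random subset of $\calU$, the probability $\Pr\{u\in S|T\}$ does not depend on $u$, and $I(S;W|T)\le R$. The function $\Gamma$ is bounded and nondecreasing. Time sharing through $T$ makes it concave, so it is continuous for $R>0$.

\begin{theorem}
\label{thm:ach}
Non-interactive protocols attain the following bounds for every $\varepsilon\in(0,1)$.
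\begin{enumerate}
\item If $\kappa_0=0$, then for every $\alpha>0$,
\begin{align}
\underline E\ge D_V+\frac{a^2}{2(1+a)^2}\,\kappa_1\phi(R).
\end{align}
All respondents use the same one-bit randomized response.
\item If $R>0$, then $\underline E\ge D_V+\frac{\alpha^2}{2}\Gamma(R)-o(\alpha^2)$. If moreover $P_V=Q_V$, and $e_1,e_2>0$ satisfy $\sqrt{e_1}+\sqrt{e_2}<\sqrt{\Gamma(R)/2}$, then $(\alpha^2e_1,\alpha^2e_2)$ is achievable for all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:ach}.

\subsection{Converse and Discussions}

\begin{theorem}
\label{thm:conv}
Let $0<a<1/3$ and put
\begin{align}
E^+:=\frac{a^2}{2(1-3a)^3}\times
\begin{cases}
\min\{\kappa_0+\kappa_1\phi(R),\ \kappa\}&\text{if all protocols are allowed},\\
\Gamma(R+9a^2)&\text{if only sequential protocols are allowed}.
\end{cases}
\end{align}
Then $\overline E\le D_V+E^+$ for every $\varepsilon\in(0,1)$. If $P_V=Q_V$, every achievable pair with $E_1,E_2>0$ satisfies $\sqrt{E_1}+\sqrt{E_2}\le\sqrt{E^+}$.
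\end{theorem}
The proof is in Section~\ref{sec:proof}. The last two theorems combine into our main result.

\begin{theorem}
\label{thm:main}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Suppose that $\kappa_0=0$, as holds for hypotheses with equal marginals. With all protocols allowed and $0<\alpha\le1/4$, both $\underline E$ and $\overline E$ equal
\begin{align}
D_V+(1+O(\alpha))\,\frac{\alpha^2}{2}\,\kappa_1\,\phi(\tau C).\label{product}
\end{align}
The implied constant is absolute.
\item Let $R>0$, and suppose that (a) only sequential protocols are allowed, or (b) the pair is aligned, or (c) $R\ge\log2$. As $\alpha\to0$, both $\underline E$ and $\overline E$ equal
\begin{align}
D_V+\frac{\alpha^2}{2}\Gamma(R)+o(\alpha^2).
\end{align}
We have $\Gamma(R)=\kappa_0+\kappa_1\phi(R)$ in case (b) and $\Gamma(R)=\kappa$ in case (c).

Suppose also that $P_V=Q_V$, and fix $e_1,e_2>0$. For all sufficiently small $\alpha$, the pair $(\alpha^2e_1,\alpha^2e_2)$ is achievable if $\sqrt{e_1}+\sqrt{e_2}<\sqrt{\Gamma(R)/2}$, and is not achievable if the strict reverse inequality holds. In particular, the Bayesian exponent is $\frac{\alpha^2}{8}\Gamma(R)+o(\alpha^2)$.
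\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 follows from the two explicit bounds. Case (a) follows from Theorems~\ref{thm:ach} and~\ref{thm:conv} and the continuity of $\Gamma$. For (b) and (c), note that for $R>0$,
\begin{align}
\max_{S_0\subseteq\calU}\big\{\bD(S_0)^2+\phi(R)\|\tD(S_0)\|^2\big\}\le\Gamma(R)\le\min\{\kappa_0+\kappa_1\phi(R),\kappa\}.\label{sandwich}
\end{align}
To get the left inequality, let $S$ be uniform on $\{S_0,S_0^{\rm c}\}$, and let $W$ be the output of a binary symmetric channel with input $S$ and correlation $\sqrt{\phi(R)}$. The right inequality follows by comparing Theorems~\ref{thm:ach} and~\ref{thm:conv} as $\alpha\to0$. In cases (b) and (c), the two ends of \eqref{sandwich} coincide.
\end{IEEEproof}

We make three remarks. First, in each case of the theorem the channel affects the leading term only through $\tau C$. Binning, joint source-channel coding and the permitted interaction all contribute at lower order.

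Second, \eqref{product} is uniform over alphabets, hypotheses and channels. For equal marginals, the exponent is therefore $(1+o(1))\kappa_1\alpha^2\tau C$ when $\alpha$ and $\tau C$ tend to zero at any relative speed.

Third, the left side of \eqref{sandwich} is at least $\max\{\kappa_0,\kappa_1\phi(R)\}$. Outside cases (a)--(c), full interaction can thus improve the leading coefficient by at most a factor of two.

\subsection{Illustration of the PUT via Two Examples}
Let $U$ be a uniform bit, and let $V$ be its output through a binary symmetric channel with crossover probability $p_j$ under $\rmH_j$. Then $\kappa_0=0$ and $\kappa_1=(p_1-p_2)^2$. To leading order, the type-II exponent is $\frac{\alpha^2}{2}(p_1-p_2)^2\phi(\tau C)$, and the Bayesian exponent is a quarter of it. The source in the example of~\cite{zc} has $p_2=1/2$.

One-bit responses need not be optimal in \eqref{gamma} when the pair is not aligned. Let $\calU=\{1,2,3\}$, let $V$ be uniform on $\{\pm1\}$ under both hypotheses, and for small $s>0$ let
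\begin{align}
\Delta_v=s\big[(0,\sqrt3,-\sqrt3)+v\,(2,-1,-1)\big].
\end{align}
Here $\kappa=4s^2$. A uniformly random singleton $S$, with $W=1\{S=\{1\}\}$, attains this value at the rate $R=h_{\rm b}(1/3)<\log2$. Suppose instead that $S$ is uniform on a complementary pair given $T$. The objective in \eqref{gamma} is then at most $(3+\phi(R))s^2$, which is strictly smaller.

\subsection{The High-Privacy Limit under Mutual Information}
For testing against independence with a memoryless mechanism of leakage at most $L$, the PUT found in~\cite{zc} is
\begin{align}
f(L,R):=\max\{I(V;W):\ V-U-Z-W,\ I(U;Z)\le L,\ I(Z;W)\le R\}.
\end{align}
In this subsection, $Z$ is a single report with values in a fixed finite set $\mathcal Z$. For a law $q$ on $\calU$, put $d_U(q):=D(q\|P_U)$ and $d_V(q):=D(qP_{V|U}\|P_V)$. Define
\begin{align}
G(x):=\max\{\E[d_V(q)]:\ \E[d_U(q)]\le x\},
\end{align}
where the maximum is over random $q$, with no constraint on the mean of $q$.

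\begin{theorem}
\label{thm:mi}
Let $P_U$ have full support, let $I(U;V)>0$, and let $|\mathcal Z|\ge3$. As $L\to0$, uniformly in $R>0$,
\begin{align}
f(L,R)=(1+o(1))\,\frac{R}{\log(1/L)}\;G\Big(\frac{L\log(1/L)}{R}\Big).
\end{align}
In particular,
\begin{align}
f(L,L)=(1+o(1))\,\frac{L}{\log(1/L)}\,\max_uD(P_{V|U=u}\|P_V),\label{fLL}
\end{align}
and \eqref{fLL} also holds when $|\mathcal Z|=2$.
\end{theorem}

The proof is in Appendix~\ref{app:mi}. The approximations in~\cite[Sec.~III-D]{zc} and~\cite[Sec.~IV-D]{gilani} give order $L^2$ for $f(L,L)$, so by \eqref{fLL} they are too small by an unbounded factor. They treat the mechanism as a small relative perturbation of a fixed output law. The mechanism that attains \eqref{fLL} is silent most of the time and occasionally discloses a symbol exactly. Rare events of this kind also separate the strong data processing constant from the squared maximal correlation~\cite{agkn}.

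For the same reason, the binary formula in~\cite[Prop.~1]{gilani}, which symmetric mechanisms attain, is not the maximum over all binary mechanisms when $R=L$ is small. The characterization of the PUT by $f$ in~\cite{zc} is unaffected.

\section{Proofs of Theorems \ref{thm:sim} and \ref{thm:conv}}
\label{sec:proof}

\subsection{Run a Protocol on Signed Inputs}
For a node $z$, let $p_0(z)$ be the product of the transmitter's transition probabilities on the path to $z$. Let $p_i^z(u)$ be the corresponding product for respondent $i$ with input $u$. On input $u^k$, the node is visited with probability $p_0(z)\prod_ip_i^z(u_i)$. This is the usual rectangle property of protocols. Call $z$ \emph{live} if this probability is positive for some input.

Call $\sigma\in\bbR^{\calU}$ \emph{admissible} if
\begin{align}
\sigma(\calU)=1\quad\text{and}\quad\sigma(S)\ge-1/a\ \text{ for all }S\subseteq\calU.
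\end{align}
Given the first condition, the second is equivalent to $\sigma(1+aF)\ge0$ for all $F\in[0,1]^{\calU}$.

\begin{lemma}
\label{lem:signed}
An $\alpha$-LDP protocol has the following properties.
\begin{enumerate}
\item At a live node, each $p_i^z$ is a positive multiple of $1+aF$ for some $F\in[0,1]^{\calU}$.
\item For all $\sigma_1,\dots,\sigma_k\in\bbR^{\calU}$,
\begin{align}
\sum_{\text{leaves }z}p_0(z)\prod_i\sigma_i(p_i^z)=\prod_i\sigma_i(\calU).\label{multi}
\end{align}
\item If every $\sigma_i$ is admissible, the summands in \eqref{multi} form a probability law. This law can be generated on the same tree, with the moves of respondent $i$ made by a party that knows only $\sigma_i$ and the current node.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Summing \eqref{ldp} over the leaves below $z$ shows that it also holds for the probability of visiting $z$. If $z$ is live, fix the other inputs so that their factors are positive. This gives $p_i^z(u)\le(1+a)p_i^z(\tilde u)$ for all $u,\tilde u$, which proves 1).

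Both sides of \eqref{multi} are multilinear and they agree on point masses, which proves 2).

For 3), the party acting for respondent $i$ moves from $z$ to a child $z'$ with probability $\sigma_i(p_i^{z'})/\sigma_i(p_i^z)$. These numbers sum to one because $\sum_{z'}p_i^{z'}=p_i^z$. Inductively, a node $z$ is visited with probability $p_0(z)\prod_j\sigma_j(p_j^z)$. If this is positive, then $z$ is live and the denominator above is positive. Each child then either has $p_i^{z'}=0$ or is live, so the numerator is nonnegative by 1).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sim}}
Fix a probability vector $\pi$ on $\calU$, and put $a':=e^{\alpha'}-1$ and $\delta:=a(1+1/\gamma)$. By \eqref{shift}, $\gamma(1-\delta)/a=1+1/a'$. Hence $\delta<1$, and $s:=1/(\gamma(1-\delta))$ satisfies $as=a'/(1+a')$.

Using public randomness, declare each index a \emph{dummy} independently with probability $\delta$. At a dummy index, draw a public symbol $\hat V_i\sim P_V$. The transmitter then acts for respondent $i$ with input $\sigma_{\hat V_i}$, where
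\begin{align}
\sigma_v:=\pi+\frac1\delta\Big[(P_{U|V=v}-\pi)-\frac1\gamma(P'_{U|V=v}-\pi)\Big].
\end{align}
This input is admissible, since $\sigma_v(S)\ge-(1+1/\gamma)/\delta=-1/a$. At every other index put $\hat V_i:=V_i$, and let a respondent who holds $u$ act with input $\omega_u:=\pi+s(1_{\{u\}}-\pi)$. Use the original encoder, and apply the original test to $(Y^n,\hat V^k)$.

For $F\in[0,1]^{\calU}$,
\begin{align}
\omega_u(1+aF)=1+a\pi(F)+as\big(F(u)-\pi(F)\big)\ge1-as>0,
\end{align}
so $\omega_u$ is admissible. Changing $u$ changes this quantity by at most $as$, and hence by a factor of at most $1+as/(1-as)=1+a'$. By Lemma~\ref{lem:signed}, the new protocol is $\alpha'$-LDP for every value of the public randomness. The construction adds no interaction.

Under either hypothesis, $\hat V^k$ has law $P_V^k$ and is independent of the set of dummies. Given $\hat V^k$, the inputs at different indices are independent. By multilinearity, the transcript therefore has the law obtained by replacing each input with its conditional mean. Given $\hat V_i=v$, that mean under $P'$ is
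\begin{align}
\delta\sigma_v+(1-\delta)\pi+\frac1\gamma(P'_{U|V=v}-\pi)=P_{U|V=v}.
\end{align}
Under $Q'$ it is $P_{U|V=v}-\frac1\gamma(P'_{U|V=v}-Q'_{U|V=v})=Q_{U|V=v}$. So $(Z,\hat V^k)$ has exactly the law of the original $(Z,V^k)$ under each hypothesis, and the error probabilities agree. \hfill$\blacksquare$

\subsection{Equalize the Side-Information Marginals}
\label{sec:marg}
Let $Q^\circ:=P_VQ_{U|V}$. Given a scheme, make the detector decide $\rmH_2$ whenever
\begin{align}
\Big|\log\frac{P_V^k(V^k)}{Q_V^k(V^k)}-kD_V\Big|>k^{2/3}.
\end{align}
This increases $\beta_1$ by $o(1)$ and does not increase $\beta_2$. For the modified scheme, the type-II error under $Q$ is the type-II error under $Q^\circ$ multiplied by $e^{-kD_V+O(k^{2/3})}$.

Consequently, a bound on $\underline E$ or $\overline E$ that holds for $(P,Q^\circ)$ at every $\varepsilon\in(0,1)$ holds for $(P,Q)$ after adding $D_V$. The two pairs have the same $\Delta_v$. In proving Theorems~\ref{thm:ach} and~\ref{thm:conv}, we may therefore assume that $Q_V=P_V$. Then $\bD=P_U-Q_U$.

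\subsection{Construct an Enlarged Experiment}
Fix an $\alpha$-LDP scheme with $a<1/3$. Draw $V^k\sim P_V^k$, and independently declare each index a dummy with probability $a$. Run the protocol with the following input at an index where $V_i=v$:
\begin{align}
\begin{array}{ll}
P_U+(Q_{U|V=v}-Q_U)/a&\text{at a dummy, under both hypotheses},\\
P_U+\tD_v/(1-a)&\text{at other indices, under }\rmH_1,\\
P_U-\bD/(1-a)&\text{at other indices, under }\rmH_2.
\end{array}
\end{align}
These inputs are admissible because $|\tD_v(S)|\le2$, $|\bD(S)|\le1$ and $2/(1-a)<1/a$. Averaged over the dummy indicator, the input is $P_{U|V=v}$ under $\rmH_1$ and $Q_{U|V=v}$ under $\rmH_2$. The laws of $(Z,V^k)$ are thus the original ones.

Let $\Omega$ consist of the scheme's public randomness, the set of dummies, and the values $V_i$ at the dummies. It has the same law under both hypotheses. Reveal $\Omega$ to the detector and condition on its value. Number the non-dummy indices $1,\dots,m$, where $m\le k$. From now on, sums and products over $i$ run over these indices.

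Let $r$ be the law of the transcript when all non-dummy inputs equal $P_U$. On the support of $r$, define
\begin{align}
F_i:=\frac{p_i^z-\min_up_i^z(u)}{a\,P_U(p_i^z)}\in[0,1]^{\calU}.
\end{align}
If $\theta_i$ sums to zero, then $\theta_i(F_i)=\theta_i(p_i^z)/(aP_U(p_i^z))$. Apply \eqref{multi} with the inputs $c_iP_U+\theta_i/a$ at the non-dummy indices. For all real $c_i$ and all zero-sum $\theta_i$, this gives
\begin{align}
\E_r\prod_i\big(c_i+\theta_i(F_i)\big)=\prod_ic_i.\label{orth}
\end{align}
This identity takes the place of independence of the reports.

Put $c:=a/(1-a)$ and $b:=2c<1$, and define $\xi_i(v):=c\,\tD_v(F_i)$ and $\eta_i:=c\,\bD(F_i)$. These functions of $z$ satisfy
\begin{align}
|\xi_i(v)|\le b,\quad|\eta_i|\le b,\quad\langle\xi_i,1\rangle=0,\quad\|\xi_i\|^2\le c^2\kappa_1,\quad\eta_i^2\le c^2\kappa_0.\label{sizes}
\end{align}
The conditional laws under $\rmH_1$ and $\rmH_2$ are
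\begin{align}
\bbP(z,v^m)=r(z)\prod_iP_V(v_i)\big(1+\xi_i(v_i)\big),\qquad
\bbQ(z,v^m)=r(z)\prod_iP_V(v_i)(1-\eta_i).\label{laws}
\end{align}
Under $\bbP$, the transcript has law $r$, the sequence $V^m$ has law $P_V^m$, and the $V_i$ are conditionally independent given $Z$. Under $\bbQ$, the sequence $V^m$ is independent of $(Z,Y^n)$.

\subsection{Bound the Log-Likelihood Ratio}
Write $N\preceq N'$ if, for every $\delta>0$, we have $\bbP\{N>N'+\delta k\}\to0$ as $k\to\infty$, uniformly over schemes and values of $\Omega$. Such relations may be added, chained, and multiplied by positive constants. We use two sufficient conditions for $N\preceq0$:
\begin{itemize}
\item $\E_{\bbP}[e^N]\le1$, by Markov's inequality;
\item $N$ is a sum of $O(k)$ uniformly bounded, uncorrelated, mean-zero terms, by Chebyshev's inequality. Bounded martingale differences are an example.
\end{itemize}

The log-likelihood ratio of the detector's observation is
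\begin{align}
\Lambda=\log\frac{\bbP(Y^n)}{\bbQ(Y^n)}+\sum_ig_i(V_i),\qquad
g_i(v):=\log\big(1+\E_{\bbP}[\xi_i(v)\,|\,Y^n,V^{i-1}]\big).\label{llr}
\end{align}
We set $g_i=0$ for output sequences of probability zero.

Consider the first term. The kernel from $Z$ to $Y^n$ is the same under both hypotheses, so $\frac{\bbP(Y^n)\bbQ(Z)}{\bbQ(Y^n)\bbP(Z)}$ has $\bbP$-mean one. By \eqref{orth}, the $\eta_i$ have mean zero and are uncorrelated. Therefore
\begin{align}
\log\frac{\bbP(Y^n)}{\bbQ(Y^n)}\preceq-\sum_i\log(1-\eta_i)\le\sum_i\Big(\eta_i+\frac{\eta_i^2}{2(1-b)}\Big)\preceq\sum_i\frac{\eta_i^2}{2(1-b)}.\label{first}
\end{align}

Now consider the second term. Given $(Z,Y^n,V^{i-1})$, the symbol $V_i$ has law $P_V(1+\xi_i)$, so the conditional mean of $g_i(V_i)$ is $\langle g_i,1\rangle+\langle\xi_i,g_i\rangle$. Since $e^{g_i}\ge1-b$, Taylor's theorem gives $e^{g_i}\ge1+g_i+\frac{1-b}{2}g_i^2$. Together with $\langle e^{g_i},1\rangle=1$, this yields $\langle g_i,1\rangle\le-\frac{1-b}{2}\|g_i\|^2$. Discarding a sum of bounded martingale differences, we obtain
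\begin{align}
\Lambda\preceq\sum_i\Big[\frac{\eta_i^2}{2(1-b)}+\langle\xi_i,g_i\rangle-\frac{1-b}{2}\|g_i\|^2\Big]=B\sum_i\psi(F_i,w_i).\label{master}
\end{align}
Here $w_i:=(1-b)g_i/c$, and
\begin{align}
B:=\frac{c^2}{2(1-b)}\le\frac{a^2}{2(1-3a)^3},\qquad
\psi(F,w):=\bD(F)^2+2\langle\tD(F),w\rangle-\|w\|^2.
\end{align}
Since $|g_i|\le b/(1-b)$, each $w_i$ lies in $\mathcal W:=[-2,2]^{\calV}$.

We have $\psi(F,w)\le\bD(F)^2+\|\tD(F)\|^2\le\kappa$, so \eqref{master} already gives
\begin{align}
\Lambda\preceq kB\kappa.\label{boundk}
\end{align}
The other two bounds use the channel, and only through the next lemma.

\begin{lemma}
\label{lem:channel}
If $\sum_z\bbP(z|v^m)e^{N(z,y^n,v^m)}\le1$ for every $(y^n,v^m)$, then $N(Z,Y^n,V^m)\preceq kR$.
\end{lemma}

\begin{IEEEproof}
Let $P_Y^*$ be the capacity-achieving output law, so that $D(P_{Y|X=x}\|P_Y^*)\le C$ for all $x$~\cite{ck}. Put $\jmath:=\sum_{j=1}^n\log\frac{P_{Y|X}(Y_j|X_j)}{P_Y^*(Y_j)}$. Given $X^n$, its terms are independent and bounded, with means at most $C$. Hence $\jmath\preceq kR$. Moreover,
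\begin{align}
\E_{\bbP}[e^{N-\jmath}]\le\sum_{z,y^n,v^m}\bbP(z,v^m)\,(P_Y^*)^n(y^n)\,e^{N(z,y^n,v^m)}\le1,
\end{align}
so $N\preceq\jmath$.
\end{IEEEproof}

\subsection{Single-Letter Bound for Fully Interactive Protocols}
Put $\rho:=c\sqrt{\kappa_1}/(1-b)$ and
\begin{align}
\zeta_i:=\frac{\langle\xi_i,g_i\rangle}{1+\xi_i(V_i)}.
\end{align}
By \eqref{sizes}, $|\zeta_i|\le\rho\|g_i\|$. The conditional mean of $\zeta_i$ given $(Z,Y^n,V^{i-1})$ is $\langle\xi_i,g_i\rangle$, so
\begin{align}
\sum_i\langle\xi_i,g_i\rangle\preceq\sum_i\zeta_i.\label{zeta}
\end{align}

Fix $\lambda>0$ and $(y^n,v^m)$, which fixes every $g_i$. On the interval $[-\rho\|g_i\|,\rho\|g_i\|]$, bound the exponential by its chord:
\begin{align}
e^{\zeta_i/\lambda}\le c_i+c_i'\zeta_i,\qquad c_i:=\cosh(\rho\|g_i\|/\lambda).
\end{align}
Neither $c_i$ nor the slope $c_i'$ depends on $z$. By \eqref{laws},
\begin{align}
\sum_z\bbP(z|v^m)\prod_ie^{\zeta_i/\lambda}\le\E_r\prod_i\big[c_i+c_i\xi_i(v_i)+c_i'\langle\xi_i,g_i\rangle\big]=\prod_ic_i.
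\end{align}
The equality is \eqref{orth}, because the last two terms in each bracket add up to $\theta_i(F_i)$ for a zero-sum vector $\theta_i$. Lemma~\ref{lem:channel} now gives $\sum_i(\zeta_i/\lambda-\log c_i)\preceq kR$. Combining this with \eqref{sizes}, \eqref{master} and \eqref{zeta},
\begin{align}
\Lambda\preceq kB\kappa_0+k\lambda R+k\sup_{x\ge0}\Big\{\lambda\log\cosh\frac{\rho x}{\lambda}-\frac{1-b}{2}x^2\Big\}.\label{boundfull}
\end{align}
The supremum is nonnegative, which allowed us to replace $m$ by $k$.

For $y\ge0$ we have $\log\cosh y=\max_{t\in[0,1]}\{ty-J(t)\}$. Maximizing first over $x$ shows that the supremum in \eqref{boundfull} equals $\max_t\{At^2-\lambda J(t)\}$, where
\begin{align}
A:=\frac{\rho^2}{2(1-b)}=\frac{(1-a)a^2\kappa_1}{2(1-3a)^3}.
\end{align}
The function $\phi$ is concave, continuous and nondecreasing, so
\begin{align}
\inf_{\lambda>0}\Big[\lambda R+\max_t\{At^2-\lambda J(t)\}\Big]=A\phi(R).
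\end{align}
Thus $\Lambda\preceq k(B\kappa_0+A\phi(R))$. With \eqref{boundk}, this proves $\Lambda\preceq kE^+$ for fully interactive protocols.

\subsection{Single-Letter Bound for Sequential Protocols}
Put $\Gamma^*(\lambda):=\sup_{R'\ge0}\{\Gamma(R')-\lambda R'\}\ge0$. The next lemma is a form of the dual characterization of the rate-distortion function~\cite{csiszar74}. It is proved in Appendix~\ref{app:dual}.

\begin{lemma}
\label{lem:dual}
Let $\lambda>0$, and let $F$ be a finite-valued random vector in $[0,1]^{\calU}$ such that $\E[F(u)]$ does not depend on $u$. There is a function $h$ with $|h|\le\max_{[0,1]^{\calU}\times\mathcal W}|\psi|$ such that
\begin{align}
\E[h(F)]\le\Gamma^*(\lambda),\qquad\E\big[e^{(\psi(F,w)-h(F))/\lambda}\big]\le1\quad\text{for all }w\in\mathcal W.
\end{align}
\end{lemma}

By inserting nodes with a single child, we may assume that every respondent speaks exactly once. Consider a live node at which the non-dummy respondent $i$ speaks through the kernel $K(z'|u)$. Under $r$, the child $z'$ is selected with probability $P_U(K(z'|\cdot))$, and this child determines $F_i$. The conditional mean of $F_i(u)$ at this node is
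\begin{align}
\frac1a\sum_{z'}\Big(K(z'|u)-\min_{\tilde u}K(z'|\tilde u)\Big),
\end{align}
which does not depend on $u$. Apply Lemma~\ref{lem:dual} to the conditional law of $F_i$ at each such node. Let $H$ be the sum of the resulting $m$ values $h(F_i)$ along the path.

In speaking order, the terms of $H$ are bounded and have conditional means at most $\Gamma^*(\lambda)$. Hence $H\preceq k\Gamma^*(\lambda)$. Fix $(y^n,v^m)$, which fixes every $w_i$. Successive conditioning in speaking order gives
\begin{align}
\E_r\exp\Big\{\frac1\lambda\Big(\sum_i\psi(F_i,w_i)-H\Big)\Big\}\le1.
\end{align}
Since $\bbP(z|v^m)=r(z)\prod_i(1+\xi_i(v_i))$, Lemma~\ref{lem:channel} yields
\begin{align}
\frac1\lambda\Big(\sum_i\psi(F_i,w_i)-H\Big)-\sum_i\log\big(1+\xi_i(V_i)\big)\preceq kR.
\end{align}
Given $Z$, the variables $\xi_i(V_i)$ are independent with means $\|\xi_i\|^2\le b^2\le9a^2$. So $\sum_i\log(1+\xi_i(V_i))\le\sum_i\xi_i(V_i)\preceq9ka^2$. From \eqref{master} we conclude that
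\begin{align}
\Lambda\preceq kB\big[\Gamma^*(\lambda)+\lambda(R+9a^2)\big].
\end{align}
Since $\Gamma$ is concave and nondecreasing, the infimum of the bracket over $\lambda>0$ is $\Gamma(R+9a^2)$. This proves $\Lambda\preceq kE^+$ for sequential protocols.

\subsection{Pass to the Error Probabilities}
For every $\delta>0$, every test satisfies
\begin{align}
\beta_2\ge e^{-k(E^++\delta)}\big(1-\beta_1-\Pr\{\Lambda>k(E^++\delta)\,|\,\rmH_1\}\big).
\end{align}
The last probability tends to zero, because our estimates are uniform in $\Omega$. Hence $\overline E\le E^+$ for every $\varepsilon\in(0,1)$. Section~\ref{sec:marg} restores the term $D_V$.

For the two-exponent bound we use an intermediate hypothesis, as in the centralized problem~\cite{blahut}. Let $P_V=Q_V$, and let $(E_1,E_2)$ be achievable with $E_1,E_2>0$. Put
\begin{align}
\vartheta:=\frac{\sqrt{E_2}}{\sqrt{E_1}+\sqrt{E_2}},\qquad M:=Q+\vartheta(P-Q).
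\end{align}
The quantities $\kappa_0,\kappa_1,\kappa$ and $\Gamma$ are homogeneous of degree two in $\Delta$. The pairs $(M,Q)$ and $(M,P)$ therefore have the bounds $\vartheta^2E^+$ and $(1-\vartheta)^2E^+$.

When the data have law $M$, one of the two decisions has probability at least $1/2$ for infinitely many $k$. If it is $\rmH_1$, the bound for $(M,Q)$ at $\varepsilon=1/2$ gives $E_2\le\vartheta^2E^+$. If it is $\rmH_2$, the bound for $(M,P)$, applied to the reversed test, gives $E_1\le(1-\vartheta)^2E^+$. Either inequality says that $\sqrt{E_1}+\sqrt{E_2}\le\sqrt{E^+}$. This completes the proof of Theorem~\ref{thm:conv}. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:conc}
Strong local differential privacy makes the distributed testing problem tractable to leading order, because a small fraction of dummy samples can remove the dependence in the alternative. We obtained a closed form for aligned hypotheses under full interaction, and a single-letter formula for general hypotheses under sequential interaction. Both hold at every type-I level, and both extend to the Bayesian setting when the side-information marginals agree. For testing against independence over a weak link, the costs of privacy and communication multiply under differential privacy. Under mutual information privacy they do not.

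Two questions remain. One is whether full interaction can improve on $\Gamma(R)$ when the pair is not aligned and $R<\log2$. The other is the exact exponent at a fixed positive $\alpha$, which our bounds do not determine.

\appendix

\subsection{Proof of Theorem \ref{thm:ach}}
\label{app:ach}
By Section~\ref{sec:marg}, assume that $Q_V=P_V$.

\subsubsection{Proof of part 1}
We use the following result of~\cite{sg}, also stated as~\cite[Theorem 1]{zc}. In testing an i.i.d.\ pair $(Z,V)$ against the product of its marginals, with $Z$ at the transmitter, the exponent $I(V;W)$ is attainable at every $\varepsilon\in(0,1)$ whenever $V-Z-W$ and $I(Z;W)\le\tau C$.

Let $S$ attain $\kappa_1$, and put $\theta:=a/(2+a)$. A respondent who holds $u$ reports a sign with mean $\theta$ if $u\in S$ and mean $-\theta$ otherwise. This mechanism is $\alpha$-LDP because $(1+\theta)/(1-\theta)=1+a$.

Publicly declare each index a dummy with probability $\delta:=\theta/(1+\theta)=a/(2+2a)$, so that $(1-\delta)\theta=\delta$. At a dummy index, the detector replaces $V_i$ by a public symbol $v$ drawn from $P_V$. The transmitter replaces the report by a sign with mean $1-2Q_{U|V=v}(S)$.

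The resulting pairs $(\hat Z_i,\hat V_i)$ are i.i.d., with $\hat V_i\sim P_V$ and
\begin{align}
\E[\hat Z|\hat V=v,\rmH_2]=0,\qquad\E[\hat Z|\hat V=v,\rmH_1]=\frac{a}{1+a}\Delta_v(S).
\end{align}
Since $\bD=0$, the sign $\hat Z$ is uniform under both hypotheses, so this is a test against independence. Let $W$ be the output of a binary symmetric channel with input $\hat Z$ and correlation $t=\sqrt{\phi(R)}$. Then $I(\hat Z;W)=J(t)\le R$. Using $J(x)\ge x^2/2$,
\begin{align}
I(\hat V;W)=\sum_vP_V(v)\,J\Big(\frac{ta}{1+a}\Delta_v(S)\Big)\ge\frac{a^2}{2(1+a)^2}\kappa_1\phi(R).
\end{align}

\subsubsection{Proof of part 2}
We may assume that $\Gamma(R)>0$. By continuity, choose $(T,S,W)$ in \eqref{gamma} with $I(S;W|T)<R$ and with objective value $\Gamma_0$ as close to $\Gamma(R)$ as desired. This choice does not depend on $\alpha$. Put
\begin{align}
\chi(T):=\Pr\{u\in S|T\},\qquad g(T,W,v):=\E[\tD_v(S)|T,W].
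\end{align}

\emph{Mechanism.} Give the respondents fixed labels $T_i$ whose empirical law tends to $P_T$. Respondent $i$, holding $u$, reports the set $S_i=S$ with probability
\begin{align}
P_{S|T}(S|T_i)\,\frac{1+a1\{u\in S\}}{1+a\chi(T_i)}.\label{stair}
\end{align}
This is a staircase mechanism in the sense of~\cite{kov}, and it is $\alpha$-LDP.

\emph{Encoder.} Keep $P_{W|TS}$ fixed. Choose $R'<R$ and a neighborhood $\mathcal N$ of $P_{TS}$ on which $I(S;W|T)\le R'$. Suppose that the type $\hat P$ of $(T^k,S^k)$ lies in $\mathcal N$. By the type covering lemma~\cite{ck}, a codebook of size $e^{kR'+o(k)}$, depending on $\hat P$, contains a word $W^k$ whose joint type with $(T^k,S^k)$ is within $o(1)$ of $\hat PP_{W|TS}$. The $o(1)$ is uniform. The transmitter sends $\hat P$ and the index of the first such word with a channel code.

The rate of that code is below capacity, so its maximal error probability can be made to decay exponentially~\cite{ck}. For small $a$, Hoeffding's inequality shows that $\Pr\{\hat P\notin\mathcal N\}$ also decays exponentially under both hypotheses. Both exponents are bounded below by a positive constant that does not depend on $a$. These two events therefore do not affect exponents of order $a^2$.

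\emph{Test.} From $\hat P$, $W^k$ and $V^k$, the detector computes
\begin{align}
\Sigma:=\sum_{i=1}^k\big[\bD(S_i)+g(T_i,W_i,V_i)\big].
\end{align}
Let $\E_j$ refer to the single-letter law of $(T,S,W,V)$ induced by $\rmH_j$, by \eqref{stair} and by $P_{W|TS}$. Given $S^k$, the word $W^k$ is fixed and the $V_i$ are independent. On $\{\hat P\in\mathcal N\}$, the joint type condition then gives
\begin{align}
\log\E[e^{\theta\Sigma}|S^k,\rmH_j]&=\sum_i\ell_j(T_i,S_i)+o(k),\\
\ell_j(T,S)&:=\theta\bD(S)+\sum_wP_{W|TS}(w|T,S)\log\E_j\big[e^{\theta g(T,w,V)}\,\big|\,T,S\big].
\end{align}
The $S_i$ are independent, so
\begin{align}
\E\big[e^{\theta\Sigma}1\{\hat P\in\mathcal N\}\,\big|\,\rmH_j\big]\le e^{k\Psi_j(\theta,a)+o(k)},\qquad\Psi_j(\theta,a):=\E\log\E_j\big[e^{\ell_j(T,S)}\,\big|\,T\big].
\end{align}

The function $\Psi_j$ is smooth near $(0,0)$ and vanishes at $\theta=0$. Its $\theta$-derivative there is $m_j:=\E_j[\bD(S)+g(T,W,V)]$. When $a=0$, the symbol $V$ is independent of $(T,S,W)$, the function $g(T,W,\cdot)$ has mean zero, and $\E[\bD(S)|T]=\chi(T)\bD(\calU)=0$. It follows that $\partial_\theta^2\Psi_j(0,0)=\Gamma_0$, and so
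\begin{align}
\Psi_j(\theta,a)=\theta m_j+\tfrac12\Gamma_0\theta^2+O(a^3)\qquad\text{for }|\theta|\le a.
\end{align}
By \eqref{stair},
\begin{align}
m_1-m_2=\E\Big[\frac{a}{1+a\chi(T)}\Big(\bD(S)^2+\big\langle\tD(S),g(T,W,\cdot)\big\rangle\Big)\Big]=a\Gamma_0+O(a^2).
\end{align}

Fix $\vartheta\in(0,1)$, and decide $\rmH_1$ if $\Sigma\ge k(m_2+\vartheta(m_1-m_2))$. Apply Chernoff's bound with $\theta=-(1-\vartheta)a$ under $\rmH_1$ and $\theta=\vartheta a$ under $\rmH_2$. The two error exponents are at least
\begin{align}
\tfrac12(1-\vartheta)^2a^2\Gamma_0-O(a^3)\qquad\text{and}\qquad\tfrac12\vartheta^2a^2\Gamma_0-O(a^3).
\end{align}
The choice $\vartheta=\sqrt{e_2}/(\sqrt{e_1}+\sqrt{e_2})$ proves the claim about $(e_1,e_2)$. For each fixed $\vartheta<1$ and small $a$, the type-I error tends to zero. Taking $\vartheta$ close to one proves the bound on $\underline E$. \hfill$\blacksquare$

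\subsection{Proof of Lemma \ref{lem:dual}}
\label{app:dual}
For a finitely supported law $q$ on $\mathcal W$, put $h_q(F):=\lambda\log\sum_wq(w)e^{\psi(F,w)/\lambda}$. The vectors $e^{h_q/\lambda}$, indexed by the finitely many values of $F$, form the convex hull of a compact set of positive vectors. So some $q$ maximizes $\E[h_q(F)]$. Let $h:=h_q$, which satisfies the stated bound on $|h|$.

The derivative of $\E[h_q(F)]$ in the direction of a point mass at $w$ is nonpositive. This is the inequality $\E[e^{(\psi(F,w)-h(F))/\lambda}]\le1$.

Next, define $W$ by $P_{W|F}(w|F):=q(w)e^{(\psi(F,w)-h(F))/\lambda}$. Then
\begin{align}
\E[h(F)]=\E[\psi(F,W)]-\lambda D(P_{W|F}\|q|P_F)\le\E[\psi(F,W)]-\lambda I(F;W).
\end{align}
Let $S:=\{u:F(u)>\Theta\}$, where $\Theta$ is uniform on $[0,1]$ and independent of $(F,W)$. We have $\E[1_S|F,W]=F$, so $\Pr\{u\in S\}$ does not depend on $u$. Also $I(S;W)\le I(F;W)$. Jensen's inequality and completion of the square give
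\begin{align}
\E[\psi(F,W)]\le\E[\bD(S)^2]+\E\big\|\E[\tD(S)|W]\big\|^2\le\Gamma\big(I(F;W)\big).
\end{align}
Hence $\E[h(F)]\le\Gamma^*(\lambda)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:mi}}
\label{app:mi}
Put $\ell:=\log(1/L)$, $M:=R/\ell$ and $x:=L/M$. We must show that $f(L,R)/(MG(x))\to1$.

The set of pairs $(d_U(q),d_V(q))$ is compact and connected. By the Fenchel--Carath\'eodory theorem, $G(x)$ is therefore attained by a random $q$ with at most two values. The function $G$ is concave and nondecreasing, with $G(0)=0$ and $G(x)>0$ for $x>0$. For $x\ge x_{\max}:=\max_qd_U(q)$, it equals $\max_uD(P_{V|U=u}\|P_V)$. As $x\to0$, the ratio $G(x)/x$ increases to $s^*:=\sup_{q\ne P_U}d_V(q)/d_U(q)\le1$.

Fix $\delta\in(0,1)$ with $\delta<x_{\max}$. We first treat $x\ge\delta$.

\emph{Lower bound.} Put $x_0:=\min\{x,x_{\max}\}$. Let $q_1,q_2$, with weights $\omega_1,\omega_2$, attain $G(x_0)=G(x)$. Put $p:=(1-\delta)L/x_0$, which is of order $L$ uniformly in $x\ge\delta$.

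For $j=1,2$, let $Z=j$ have probability $p\omega_j$ and posterior $q_j$. Otherwise let $Z=0$, with posterior $(P_U-p\sum_j\omega_jq_j)/(1-p)$. For small $L$, this is a valid mechanism and $I(U;Z)\le px_0+O(p^2)\le L$.

Let $W=Z$ with probability $x_0/x$, independently of everything else, and let $W=0$ otherwise. Then $\Pr\{W\ne0\}=(1-\delta)M$. Since $D(P_{Z|W=0}\|P_Z)\le-\log\Pr\{W=0\}$, we have for small $L$
\begin{align}
I(Z;W)\le(1-\delta)M\Big(\log\frac2p+1\Big)\le R.
\end{align}
The outcomes $W=1,2$ alone contribute $(1-\delta)MG(x)$ to $I(V;W)$. Hence
\begin{align}
f(L,R)\ge(1-\delta)MG(x).\label{milow}
\end{align}

\emph{Upper bound.} Let $y\mapsto\mu y+\nu$ be a supporting line of $G$ at $x$. Then $\mu\ge0$, $0\le\nu\le G(x_{\max})$, and $d_V\le\mu d_U+\nu$. For a feasible pair $(Z,W)$, write
\begin{align}
q_z:=P_{U|Z=z},\qquad\bar q_w:=P_{U|W=w}=\E[q_Z|W=w],\qquad D_w:=D(P_{Z|W=w}\|P_Z).
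\end{align}
We claim that for every $w$,
\begin{align}
d_V(\bar q_w)\le\mu\,\E[d_U(q_Z)|W=w]+\big(\nu+O(\ell^{-1/2})\big)\frac{D_w}{\ell},\label{claim}
\end{align}
where the implied constant depends only on $P_{UV}$.

Suppose first that $D_w\ge\sqrt\ell$. By Markov's inequality, the set $\mathcal B:=\{z:d_U(q_z)>\ell^{-2}\}$ has probability at most $L\ell^2$. Data processing gives
\begin{align}
\Pr\{Z\in\mathcal B|W=w\}\le\frac{D_w+\log2}{\ell-2\log\ell}.
\end{align}
Outside $\mathcal B$ we have $d_V(q_z)\le d_U(q_z)\le\ell^{-2}$. By convexity of $d_V$,
\begin{align}
d_V(\bar q_w)\le\mu\,\E[d_U(q_Z)|W=w]+\nu\Pr\{Z\in\mathcal B|W=w\}+\ell^{-2},
\end{align}
and \eqref{claim} follows.

Suppose next that $0<D_w<\sqrt\ell$; the case $D_w=0$ is trivial. For fixed $u$, the variable $X:=q_Z(u)-P_U(u)$ has mean zero and $|X|\le1$. Pinsker's inequality gives $\E[X^2]\le L$. For $|\theta|\le\ell/2$, it follows that $\log\E[e^{\theta X}]\le L\theta^2e^{|\theta|}\le\sqrt L\,\theta^2$. Apply the variational formula for relative entropy with $\theta=\pm\frac12\sqrt{D_w}\,\ell^{3/4}$ to get
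\begin{align}
|\bar q_w(u)-P_U(u)|\le\frac{D_w}{|\theta|}+\sqrt L\,|\theta|=O\big(\sqrt{D_w}\,\ell^{-3/4}\big).
\end{align}
Thus $d_V(\bar q_w)\le\sum_u(\bar q_w(u)-P_U(u))^2/P_U(u)=O(D_w\ell^{-3/2})$, which again gives \eqref{claim}.

Averaging \eqref{claim} over $W$ yields
\begin{align}
f(L,R)\le\mu L+\nu M+O(M\ell^{-1/2})=M\big(G(x)+O(\ell^{-1/2})\big).\label{miup}
\end{align}
Since $G(x)\ge G(\delta)>0$, the relative error in \eqref{miup} vanishes uniformly over $x\ge\delta$.

\emph{The range $x<\delta$.} We have $f(L,R)\le s^*L$, because $I(V;W)\le I(V;Z)\le s^*I(U;Z)$. Decreasing $R$ until $x=\delta$ and applying \eqref{milow} gives $f(L,R)\ge(1-\delta)LG(\delta)/\delta$. Also, $MG(x)=LG(x)/x$ lies between $LG(\delta)/\delta$ and $s^*L$. Letting $L\to0$ and then $\delta\to0$ proves the uniform asymptotics.

When $R=L$, we have $x=\ell\ge x_{\max}$ for small $L$. Then $G(x)$ is attained by a single point mass $q$, so the mechanism above has only two outputs. The upper bound does not depend on $|\mathcal Z|$. This proves \eqref{fLL} for every $|\mathcal Z|\ge2$. \hfill$\blacksquare$

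\end{document}
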